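# Unlimited Sampling of Aliased Multiband Signals: Single-Channel Recovery Above the Landau Rate for Frequently Folding Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single uniform sampler cannot separate bands that alias onto each other, whether or not its samples are folded. We show that it can once a time-invariant filter is placed between the modulo operation and the sampler. We consider real signals that fold often, about ten times per Nyquist interval or more, and whose folds are non-degenerate. Gaussian multiband signals qualify almost surely when the threshold is small enough. For each such signal, any rate above its Landau rate, and almost every filter from an explicit Gaussian ensemble, the samples determine the signal up to a constant. Uniqueness holds among all signals with non-degenerate folds, the same frequency bound, and Landau rate below the sampling rate. The number and positions of the bands are unknown, and no unfolded samples are needed. Above twice the Landau rate, one filter serves all such inputs at once. For a bounded number of bands, $O(\log(1/\sigma))$ samples with error $\sigma\to0$ give accuracy $\sigma^{1-\epsilon}$ on most of the observation window. For Gaussian signals and small $\epsilon$, this is impossible below the Landau rate. The decoder is an exhaustive search.

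## I. Introduction

A multiband (MB) signal occupies a few frequency intervals within a wide range. Its information rate is the total width of these intervals, known as the Landau rate [1]. One uniform sampler can acquire it only at an *alias-free* rate, where no two bands overlap after sampling [2]. Such rates depend on the carriers and may lie far above the Landau rate. Systems for unknown carriers therefore use several channels, nonuniform sampling or mixers [3]–[6].

The Unlimited Sensing Framework (USF) addresses another limitation, dynamic range, by folding the input before it is digitized [7]. Folded samples above the Nyquist rate determine finite-energy bandlimited signals, and do so stably under an energy bound [8], [9]. Shtendel and Bhandari [10] brought MB signals into USF with a single channel. For $P$ bands of half-width $\Omega_{\mathsf B}$, they unfold the samples when $T_{\mathsf S}<1/(2^{P-1}\Omega_{\mathsf B}e)$, given the carriers and a run of unfolded samples. Recovering the signal itself still requires an alias-free rate. They leave open spectral aliasing and an unknown number of bands, and point to multi-channel designs extending [11], [12].

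The first figure of [10] shows the folded signal spreading over all frequencies. This spreading is usually an obstacle. Kvich et al. [13] observe that filtering after the fold damages recovery, and they add a comb mixer to restore pointwise samples. Our starting point is that spreading the spectrum is also the job of the mixers in [5], [6]. Pointwise sampling cannot benefit from it, because it commutes with the fold. A filter placed after the fold does not commute with it.

**Contributions.** We study the chain *fold, filter, sample*, with one channel, one uniform clock and a time-invariant front end. Inputs must fold often. Both inputs and competing candidates must have non-degenerate folds, in the sense of Section II.

1. **Exact recovery despite aliasing** (Theorem 1). At any rate above the Landau rate, almost every filter identifies a given input without knowledge of its bands. Above twice that rate, almost every filter identifies all inputs simultaneously.
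2. **Stability** (Theorem 2). For a bounded number of bands, sample errors $\sigma\to0$ cause an error of at most $\sigma^{1-\epsilon}$ away from the ends of the window.
3. **Sharpness** (Theorem 3). For Gaussian inputs, this stability fails below the Landau rate for every filter. If bands alias, recovery also fails whenever the filter precedes the fold.

To our knowledge, no earlier result uses folding to remove aliasing. Recovery from linear measurements taken after an *invertible* nonlinearity is classical [14], [15], but there the linear problem is already solvable. Fourier–Prony recovery [16] uses the out-of-band spectrum of the folds, with a sample count that grows with their number. Here folds may greatly outnumber samples. Random filters were proposed for compressive sampling in [17]. Our covering argument, and the factor two between "each" and "all", follow the pattern of embedding theorems [18], [19]. The converse is a dimension count in the spirit of [20].

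**Notation.** The spectrum of a function is the support of its distributional Fourier transform. For compact $S\subset\mathbb R$, let $\rho(S)=|S|/2\pi$ and $S_\nu=S+[-\nu,\nu]$. Dots denote derivatives; primes do not. Cardinality is $\#$. We write $M\approx a$ for the least even integer $M\ge a$.

## II. Towards Recovery

**Signal Model.** Time is scaled so that $T_{\mathsf S}=1$. Fix a frequency bound $\Omega$, which may be much larger than $\pi$. For a symmetric compact set $S\subset[-\Omega,\Omega]$, let $\mathcal B(S,q)$ consist of the real continuous functions with spectrum in $S$ and
$$|x(t)|\le q(1+|t|)^q .$$
A *signal* is a member of some $\mathcal B(S,q)$. Its Landau rate $\rho(x)$ is $\rho$ of its spectrum, so sampling above the Landau rate means $\rho(x)<1$. Since $x=x*\phi$ for a fixed Schwartz function $\phi$, the derivatives of $x$ also grow polynomially.

Let $\mathscr M_\lambda$ denote reduction modulo $2\lambda$ into $[-\lambda,\lambda)$, and let $\Gamma=\lambda+2\lambda\mathbb Z$. A *fold* of $x$ is a time $t$ with $x(t)\in\Gamma$. Its *direction* is the sign of $\dot x(t)$. We call $x$ *$(q,N)$-regular* if
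$$\operatorname{dist}(x(t),\Gamma)+|\dot x(t)|\ge N^{-q}\quad\text{for all }t\in[0,N],\tag{R1}$$
$$\operatorname{dist}(t_1-t_2,\mathbb Z)\ge N^{-q}\quad\text{for all distinct folds }t_1,t_2\in[0,N].\tag{R2}$$
Thus $x$ does not graze a level, and no two folds occur at the same phase of the clock.

- A signal is *regular* if, for some $q$, it is $(q,N)$-regular for all large $N$.
- It is *active* if, for some $q$, it has a $1/q$-separated set of folds $F$ with $\lim_{t\to\infty}\#(F\cap[0,t])/t>3\Omega$.
- It is *admissible* if it is regular and active.

Section III shows that regularity is generic and that activity amounts to high dynamic range.

**Problem Formulation.** For a causal filter $h$, the converter outputs
$$y_x[k]=\int_0^\infty h(s)\,\mathscr M_\lambda\big(x(k-s)\big)\,ds,\qquad k=0,1,2,\dots\tag{1}$$
We wish to recover $x$ up to the unavoidable constant in $2\lambda\mathbb Z$.

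**Solution Approach.** Let $x'$ be a competing signal. A fold that $x$ and $x'$ do not share is a jump of $\mathscr M_\lambda(x)-\mathscr M_\lambda(x')$. Jumps at different clock phases probe different parts of $h$. A few unshared folds therefore make almost all of $n$ consecutive sample differences independent functionals of $h$. The competitors have only about $\rho n$ degrees of freedom on that window, too few to match the samples. Hence $x'$ must share all folds of $x$ on some interval, which makes $x-x'$ nearly constant there. Repeating this at many scales controls $x-x'$ everywhere.

The main difficulty is that a fold of $x'$ may have the same phase as a *distant* fold of $x$. We handle this by choosing the length of the window.

### A. The Proposed Filter

Fix $\varsigma>0$, an integer $p\ge0$, and a measurable $h_0$ with $|h_0(t)|\le Ce^{-t/2}$, such as an integrate-and-dump response. With $W$ a standard Brownian motion, let
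$$h(t)=h_0(t)+\varsigma e^{-t}\int_0^t\frac{(t-s)^p}{p!}\,dW(s),\qquad t\ge0.\tag{2}$$
The perturbation is $p$ times continuously differentiable and may be arbitrarily small. It is drawn once and is known to the decoder. "Almost every filter" refers to this law. Almost surely, $|h(t)|\le C_he^{-t/2}$ for some finite $C_h$.

For two signals and a finitely supported real sequence $c$, put
$$u=\mathscr M_\lambda(x)-\mathscr M_\lambda(x'),\qquad \xi_k=y_x[k]-y_{x'}[k],\qquad f(s)=\sum_kc_k\,u(k-s).$$
Fix a smooth $\psi$ with $1_{[-1/2,1/2]}\le\psi\le1_{[-1,1]}$.

**Lemma 1.** *There is $c_0>0$ such that, for $L\ge1$, $s_0\in[\frac12,2L+1]$ and $0<\beta<\frac14$,*
$$\operatorname{Var}\Big(\sum_kc_k\xi_k\Big)^{1/2}\ge c_0e^{-2L}\beta^{p+1/2}\left|\int f(s)\,\psi\Big(\frac{s-s_0}{\beta}\Big)ds\right|.$$

*Proof.* The random part of $\sum c_k\xi_k$ is $\varsigma\int_0^\infty G\,dW$, where $G(t)=\int_t^\infty\frac{(s-t)^p}{p!}e^{-s}f(s)\,ds$. Its variance is $\varsigma^2\|G\|_2^2$. Let $\varphi(s)=e^s\psi((s-s_0)/\beta)$. Taylor's formula gives $\int G\varphi^{(p+1)}=\int e^{-s}f\varphi$. Now use Cauchy–Schwarz and $\|\varphi^{(p+1)}\|_2\le Ce^{2L}\beta^{-p-1/2}$. ∎

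**Settings and Constants.** Call $S\subset[-\Omega,\Omega]$ *rational* if it is a symmetric finite union of closed intervals with endpoints in $\Omega\mathbb Q$. Fix rational sets $S,S'$ and an integer $q\ge\Omega$. We treat two settings together.

- **(I)** The signal $x\in\mathcal B(S,q)$ is fixed, $x'$ ranges over $\mathcal B(S',q)$, and $\rho:=\rho(S')<1$.
- **(II)** Both $x\in\mathcal B(S,q)$ and $x'\in\mathcal B(S',q)$ vary, and $\rho:=\rho(S)+\rho(S')<1$.

A *pair* is such an $(x,x')$ with both signals $(q,N)$-regular. Choose the following constants in order:

- $\eta=(1-\rho)/20$;
- $\nu\in(0,\Omega/20]$ with $\rho(S_{2\nu})\le\rho(S)+\eta$, and likewise for $S'$;
- an integer $Q\ge2/\eta$, large enough for Lemma 2;
- an integer $\kappa\ge\max\{Q/\eta,\,4q(2p+3)\}$;
- $U=2Q\kappa^{2Q+1}$, $K_0=4+20/\nu$ and $K_1=(K_0+1)U$.

Throughout, $N$ is a large integer. Factors written $N^{O(1)}$ are uniform over pairs.

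**Blocks.** Let $k_0$ and $L\ge\sqrt N$ be integers. A *block* consists of the $Q$ *stretches*
$$\{k_0+aL+1,\dots,k_0+(a+1)L\},\qquad0\le a<Q.$$
Put $n=QL$ and $\Lambda=L/\eta\le n/2$. Deleting the first and last $\lceil\eta L\rceil$ indices of each stretch leaves a set $\mathcal K$ with $\#\mathcal K\ge(1-3\eta)n$.

Given $\tau=e^{-i}$, with $i\ge0$ an integer, let $I^+$ be the $K_0(n+i)$-neighborhood of $[k_0,k_0+n]$. We always require $I^+\subset[1,N-1]$. A pair is *$\tau$-separated* on the block if
$$\operatorname{Var}\Big(\sum_{k\in\mathcal K}c_k\xi_k\Big)^{1/2}\ge\tau e^{-4L}\|c\|_\infty\quad\text{for all }c\in\mathbb R^{\mathcal K}.\tag{3}$$
This property does not depend on the realization of $h$.

**Lemma 2.** *Let $\mathcal F\subset\mathcal B(S,q)$ be a set of $(q,N)$-regular signals, any two of which differ by at most $e^L\tau$ on $I^+$. For large $N$, it splits into at most $e^{(\rho(S)+3\eta)n\Lambda}$ classes such that any $x_1,x_2$ in one class satisfy*
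$$\int_0^\infty e^{-s/2}\,\big|\mathscr M_\lambda(x_1)-\mathscr M_\lambda(x_2)\big|(k-s)\,ds\le\tau e^{2L-\Lambda},\qquad k\in\mathcal K.$$
*The same holds for $S'$.*

The proof is in the supplementary material.

**Lemma 3.** *For almost every $h$ and all large $N$, the following holds for every block and every $\tau$. Let a pair be $\tau$-separated. If $\tau<1$, assume also that we are in setting (I) and that $|x-x'-2\lambda m|\le\tau$ on $I^+$ for some $m\in\mathbb Z$. Then $\max_{k\in\mathcal K}|\xi_k|>\tau e^{-\Lambda}$.*

*Proof.* There are $N^{O(1)}$ choices of the block, $\tau$ and $m$. Fix one. Lemma 2 applies to each varying member of the pair, since any two candidates for it differ on $I^+$ by $N^{O(1)}$ if $\tau=1$, and by at most $2\tau$ otherwise. The pairs in question thus fall into at most $e^{(\rho+6\eta)n\Lambda}$ classes. Choose one of these pairs from each class, independently of $h$.

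By (3), the Gaussian vector $(\xi_k)_{k\in\mathcal K}$ of a chosen pair has covariance at least $\tau^2e^{-10L}$ times the identity. Bounding its density gives
$$\mathbb P\Big(\max_{\mathcal K}|\xi_k|\le\tau e^{3L-\Lambda}\Big)\le e^{(8L-\Lambda)\#\mathcal K}\le e^{-(1-11\eta)n\Lambda}.$$
The union of these events over the classes has probability at most $e^{-3\eta n\Lambda}\le e^{-N}$. By Borel–Cantelli, almost surely none of them occurs for large $N$. Passing from a chosen pair to another pair in its class changes each $\xi_k$ by at most $2C_h\tau e^{2L-\Lambda}$, which proves the claim. ∎

**Cells.** For an integer $w\ge\sqrt N$, a *cell* is an interval of length $w$ with integer endpoints. Put $\delta=e^{-4qw}$. We use blocks with $L=\kappa^jw$ and $j\ge1$, so that
$$\delta^{2p+3}\ge e^{-L}.\tag{4}$$
The *lead cell* of stretch $a$ is $[k_0+aL-w,\,k_0+aL]$. If $t$ lies in the lead cell and $k$ in the stretch, then $1\le k-t\le2L$.

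**Lemma 4 (Matching Samples Force Matching Folds).** *For almost every $h$ and all large $N$, the following holds. Let $A$ be a union of $U$ consecutive cells whose $K_1(w+i)$-neighborhood $A^+$ lies in $[0,N]$. Let a pair satisfy $|\xi_k|\le\tau e^{-Uw}$ for all integers $k\in A$.*

*(a) If $\tau=1$, there are a cell of $A$ and $m\in\mathbb Z$ such that $|x-x'-2\lambda m|\le N^{O(1)}\delta$ at every fold of $x$ in that cell.*

*(b) In setting (I), let $i\ge\sqrt N$, and suppose that $v=x-x'-2\lambda m$ satisfies $|v|\le\tau$ on $A^+$. Then there is a cell of $A$ such that $|v|\le\tau\delta$ at every fold of $x$ in that cell.*

*Proof of (a).* Call a fold of either signal *cancelled* if the other signal has a fold of the same direction within distance $\delta$. Suppose that every cell contains an uncancelled fold, and select one in each cell.

**1) Lags.** Let $t$ be a selected fold. By (R2), the other signal has at most one fold $t'\in[0,N]$ with $|t'-t-\ell|\le\delta$ for an integer $\ell$. We call $t'$ the *partner* of $t$, and $\ell$ the *lag*.

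**2) Choice of a block.** Put $L_j=\kappa^jw$ for $1\le j\le2Q+1$. A cell is *bad at scale $j$* if its selected fold has a partner with $\eta L_j<|\ell|<QL_j$. Since $\kappa\ge Q/\eta$, each cell is bad at no more than one scale.

Number the cells $1,\dots,U$. For each $j$ and each $l\le U/2$, consider the block with $L=L_j$ and lead cells $l+a\kappa^j$, $0\le a<Q$. These $(2Q+1)U/2$ blocks all lie in $A$. At a given scale, a cell is a lead cell of at most $Q$ blocks. So at most $QU$ blocks have a lead cell that is bad at their scale, and we can fix a block that has none.

**3) The pair is $1$-separated on this block.** Let $c$ be supported on $\mathcal K$ with $\|c\|_\infty=|c_{k^*}|=1$. Let $t$ be the selected fold in the lead cell of the stretch containing $k^*$. For $k$ in that stretch, we examine $f$ near $s_k=k-t$. All times involved lie in $[0,N]$, so (R2) applies.

If $t$ has no partner, the only jump of $f$ in $(s_k-\delta,s_k+\delta)$ is $\pm2\lambda c_k$, at $s_k$. If $t$ has a partner, all jumps within $2\delta$ of $s_k$ lie within $\delta$ of it, and they sum to $2\lambda(\pm c_k\pm c_{k+\ell})$. There are then three cases.

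- If $\ell=0$, the sum is $\pm4\lambda c_k$, because $t$ is not cancelled.
- If $|\ell|\ge n$, then $c_{k+\ell}=0$.
- If $0<|\ell|\le\eta L$, the progression $k^*,k^*+\ell,\dots$ reaches a deleted index of the same stretch within $L$ steps. There $c$ vanishes, so some step has $|c_k|-|c_{k+\ell}|\ge1/L$.

In every case, some $k$ gives a net jump of size at least $2\lambda/L$ between two jump-free intervals of length $\delta$, both within $2\delta$ of $s_k$. Away from jumps, $|\dot f|\le N^{O(1)}$. Hence, on one of the two intervals, $f$ has constant sign and $|f|\ge\lambda/(2L)$. Lemma 1 with $\beta=\delta/2$ gives a standard deviation of at least a constant times $e^{-2L}\delta^{p+3/2}/L$. By (4), this exceeds $e^{-4L}$.

**4) Conclusion.** Since $\Lambda\le Uw$, step 3 contradicts Lemma 3. So in some cell all folds are cancelled.

Let $t_1<t_2$ be consecutive folds of $x$ in that cell, with directions $d_1,d_2$ and cancelling folds $t_1',t_2'$. By (R2), a fold of $x'$ strictly between $t_1'$ and $t_2'$ would lie in the cell and be uncancelled. Thus $t_1',t_2'$ are also consecutive, and
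$$x(t_2)-x(t_1)=\lambda(d_1+d_2)=x'(t_2')-x'(t_1').$$
Therefore $x(t)-x'(t')$ equals the same multiple $2\lambda m$ for every fold $t$ of $x$ in the cell and its cancelling fold $t'$. Finally, $|x'(t')-x'(t)|\le N^{O(1)}\delta$. ∎

*Proof of (b).* Suppose that every cell contains a fold of $x$ at which $|v|>\tau\delta$. Take the block with $L=\kappa w$ whose first lead cell is the first cell of $A$. Write
$$u=v-R,\qquad R=\big(x-\mathscr M_\lambda(x)\big)-\big(x'+2\lambda m-\mathscr M_\lambda(x')\big).$$
On $I^+$, the step function $R$ vanishes unless $\operatorname{dist}(x,\Gamma)\le\tau$. By (R1) and the bound on $\ddot x$, this happens only within $4N^q\tau$ of a fold of $x$.

Let $c$ be supported on $\mathcal K$ with $|c_k|=\|c\|_\infty=1$. In the lead cell of the stretch containing $k$, take a fold $t$ of $x$ with $|v(t)|>\tau\delta$. The function $R$ vanishes at $t\pm5N^q\tau$, and by (R2) each signal has at most one fold between these points. So $R$ is a single pulse of height $\pm2\lambda$ there, running from $t$ to a fold of $x'$. Since $\operatorname{dist}(x'(t),\Gamma)=|v(t)|$, its width is at least $\tau\delta N^{-O(1)}$.

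Apply Lemma 1 with $s_0=k-t$ and $\beta=\delta^2$. By (R2), no other pulse meets the test function. The integral in Lemma 1 therefore has modulus at least
$$2\lambda\min\{\tau\delta N^{-O(1)},\ \delta^2/2\}-2n\tau\delta^2\ \ge\ \tau\delta^2,$$
because $1/\delta$ and $1/\tau$ exceed every fixed power of $N$. The standard deviation is thus at least $c_0\tau e^{-2L}\delta^{2p+3}\ge\tau e^{-4L}$. The pair is $\tau$-separated, which contradicts Lemma 3. ∎

### B. Recovery Guarantees

We pass from folds to all times using three facts of classical type, proved in the supplementary material. Put
$$\gamma=\frac{\min\{1,\Omega\}}{40U},\qquad J=\Big\lceil\frac{32\pi(\Omega+1)}{\gamma^2}\Big\rceil .$$

**Lemma 5.** *In (a) and (b), let $g$ be real, with $|g|\le1$ and spectrum in $[-1.05\,\Omega,1.05\,\Omega]$.*

*(a) Suppose that $|g|\le e^{-3qw}$ at $\lceil3\Omega w\rceil$ points of an interval of length $w$, and that these points are $1/q$-separated. Then $|g|\le2e^{-\Omega w/10}$ on that interval.*

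*(b) Let $r>0$ and $r_j=2^{j+1}r$. Suppose that, for $j=1,\dots,J$, we have $|g|\le e^{-\gamma r_j}$ on a subinterval of $[t_0+r_j,t_0+2r_j]$ of length $\gamma r_j$. Then $|g(t_0)|\le e^{-2r}$.*

*(c) Let $v$ have spectrum in a compact set $Z$, with $|v(t)|\le N^{O(1)}(1+|t|)^q$. Let $I\subset[0,N]$ be an interval and $M\in[q+2,N^2]$ an even integer. Suppose that $|v|\le B$ within distance $2eM/\nu$ of $I$. Then some $\tilde v$ with spectrum in $Z_\nu$ satisfies*
$$\|\tilde v\|_\infty\le B+N^{O(1)}e^{-M},\qquad|v-\tilde v|\le12Be^{-M}\ \text{ on }I.$$

**Lemma 6 (Contraction).** *There is a constant $K$ such that almost every $h$ has the following property. Let $x$ be active with separation $1/q$, and let $\theta>0$. For all large $N$, all integers $r\in[\theta N,N/(4K)]$ and all pairs $(x,x')$:*

*(a) If $|\xi_k|\le e^{-Kr}$ for $0\le k\le N$, then $|x-x'-2\lambda m|\le e^{-r}$ on $[Kr,N-Kr]$ for some $m\in\mathbb Z$.*

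*(b) In setting (I), let $\tau=e^{-i}$ with $i\ge r$. Suppose that $|x-x'-2\lambda m|\le\tau$ on an interval $E\subset[0,N]$, and that $|\xi_k|\le\tau e^{-Kr}$ for $0\le k\le N$. Then $|x-x'-2\lambda m|\le\tau e^{-r}$ at all points of $E$ at distance at least $Ki$ from its ends.*

*Proof.* Let $t_0$ be a point where a bound is claimed. For $1\le j\le J$, place $U$ consecutive cells of length $w_j=\lfloor r_j/(2U)\rfloor$ in $[t_0+r_j,t_0+2r_j]$. Take $K$ large in terms of $J,K_1,q,\nu$. Then Lemma 4 applies to each of these groups, and in (b) the neighborhood required by Lemma 5(c) lies in $E$.

Each $w_j$ is at least a fixed multiple of $N$. By activity, every cell therefore contains at least $3\Omega w_j$ folds of $x$ that are $1/q$-separated. Note also that $w_j-1\ge\gamma r_j$ and $\Omega w_j/11\ge\gamma r_j$.

**(a)** Apply Lemma 5(c) to $v=x-x'$ with $I=[0,N]$, $M\approx4qN$ and $B=N^{O(1)}$. Lemmas 4(a) and 5(a) give, for each $j$, an integer $m_j$ and a cell on which
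$$|\tilde v-2\lambda m_j|\le N^{O(1)}e^{-\Omega w_j/10}.\tag{5}$$
For $0\le\zeta\le1$, apply Lemma 5(b) to $\tilde v(\cdot+\zeta)-\tilde v$, divided by a suitable factor $N^{O(1)}$. We obtain
$$|\tilde v(t_0+\zeta)-\tilde v(t_0)|\le N^{O(1)}e^{-2r}.$$
As $t_0$ was arbitrary, $v$ oscillates by at most $N^{O(1)}e^{-2r}$ on $[Kr,N-Kr]$. For $t_0=Kr$ and $j=J$, the cell in (5) lies in this interval, and $\gamma r_J\ge2r$. This proves (a) with $m=m_J$.

**(b)** Apply Lemma 5(c) to $v=x-x'-2\lambda m$ with $I=[t_0,t_0+2r_J]$, $M\approx i+4q2^Jr$ and $B=\tau$. Then $g=\tilde v/(2\tau)$ is bounded by one. By Lemma 4(b), each group has a cell in which $|g|\le7e^{-4qw_j}$ at the folds of $x$. Lemmas 5(a) and 5(b) give $|g(t_0)|\le e^{-2r}$. Hence $|v(t_0)|\le2\tau e^{-2r}+12\tau e^{-M}\le\tau e^{-r}$. ∎

**Theorem 1 (Blind Recovery Despite Aliasing).**

*(a) Let $x$ be admissible with $\rho(x)<1$. For almost every filter (2), every regular signal $x'$ with $\rho(x')<1$ and $y_{x'}=y_x$ differs from $x$ by a constant in $2\lambda\mathbb Z$.*

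*(b) For almost every filter (2), the following holds simultaneously for all admissible $x$ and regular $x'$ with $\rho(x)+\rho(x')<1$: if $y_{x'}=y_x$, then $x-x'$ is a constant in $2\lambda\mathbb Z$.*

*Proof.* Every symmetric compact subset of $[-\Omega,\Omega]$ lies in a rational set of nearly the same measure. There are countably many choices of $(q,S,S')$. So, for almost every $h$, Lemma 6 holds for all of them, in setting (I) for (a) and in setting (II) for (b).

Let $y_{x'}=y_x$, and choose $(q,S,S')$ to suit both signals. Lemma 6(a) with $r=\lfloor N/(4K)\rfloor$ gives
$$|x-x'-2\lambda m_N|\le e^{-r}\quad\text{on }[N/4,3N/4]$$
for all large $N$. Consecutive windows overlap, so $m_N$ is eventually a constant $m$. Thus $g=x-x'-2\lambda m$ decays exponentially as $t\to+\infty$. A nonzero entire function of exponential type with polynomial growth on $\mathbb R$ satisfies $\int|\log|g(t)||\,(1+t^2)^{-1}dt<\infty$ [21, Ch. III]. Hence $g=0$. ∎

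For noisy data, fix $P$, $q$ and $\rho_0<1$. Let $\mathcal C_N$ be the set of $(q,N)$-regular signals that belong to $\mathcal B(S,q)$ for some symmetric union $S$ of at most $P$ intervals with $\rho(S)\le\rho_0$.

> **Algorithm 1: Consistent decoding.**
> **Input:** $h$, $\lambda$, the class $\mathcal C_N$, a noise level $\sigma$, and data $z[0],\dots,z[N]$.
> **Result:** any $x'\in\mathcal C_N$ with $|y_{x'}[k]-z[k]|\le\sigma$ for $0\le k\le N$.

**Theorem 2 (Stable Recovery from Finitely Many Samples).** *Let $x$ be active and belong to $\mathcal C_N$ for all large $N$. Let $0<\epsilon<1/2$. There is $\alpha>0$ such that, for almost every filter (2) and all large $N$, the following holds with $\sigma=e^{-\alpha N}$. If $|z[k]-y_x[k]|\le\sigma$ for $0\le k\le N$, then every output $x'$ of Algorithm 1 satisfies*
$$\min_{m\in\mathbb Z}\ \sup_{\epsilon N\le t\le(1-\epsilon)N}|x(t)-x'(t)-2\lambda m|\le\sigma^{1-\epsilon}.\tag{6}$$

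*Proof.* An output exists, since $x$ itself is consistent. Round the band edges outward to a fine grid. This gives finitely many rational sets $S'$ with $\rho(S')<1$ such that each spectrum in $\mathcal C_N$ lies in one of them. Enlarge $q$ if necessary, and take $K$ so that Lemma 6 holds in setting (I) for all these sets. Put
$$D=\lceil K/\epsilon\rceil,\qquad\theta=\frac{\epsilon}{2KD^2},\qquad r=\lfloor\theta N\rfloor,\qquad\alpha=(D+K)\theta .$$
Then $r\ge\theta N/2$ and $|\xi_k|\le2\sigma\le e^{-(D-1+K)r}$. Lemma 6(a) gives error $e^{-r}$. Applying Lemma 6(b) with $i=r,2r,\dots,(D-1)r$ reduces it to $e^{-Dr}$. In total, at most $KD^2r\le\epsilon N$ is removed from each end of $[0,N]$. Since $D>(1-\epsilon)(D+K)$, we have $e^{-Dr}\le\sigma^{1-\epsilon}$ for large $N$. ∎

**Bandlimited Case.** For $\Omega<\pi$, Theorem 1(a) says that filtering after the fold loses no information about an admissible signal at any rate above the Nyquist rate. No mixer is needed.

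**Multiband Case.** For $P$ real transmissions of width $B$ Hz each, the condition $\rho(x)<1$ reads $1/T_{\mathsf S}>2PB$. It is linear in $P$ and does not involve the carriers. All bands may alias onto the same interval.

## III. Validation of the Assumptions and the Rate

**Admissibility.** Some folding assumption is necessary. If $\sup|x|<\lambda$, then (1) is linear near $x$. When $\Omega>\pi$, a small combination of two tones $2\pi$ apart can then be added without changing the samples. The next result shows that our assumptions hold in the high dynamic range regime.

**Proposition 1.** *(a) Let $x$ be a nonzero centered stationary Gaussian process with a spectral density supported in $[-\Omega,\Omega]$. Put $a^2=\mathbb Ex(0)^2$ and $\omega_{\rm rms}^2=\mathbb E\dot x(0)^2/a^2$. Almost surely, $x$ is a regular signal. It is almost surely active if*
$$\frac{\omega_{\rm rms}}{\pi}\sum_{l\in\Gamma}e^{-l^2/(2a^2)}>3\Omega.\tag{7}$$
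*The left side is asymptotic to $a\,\omega_{\rm rms}/(\sqrt{2\pi}\lambda)$ as $\lambda\to0$.*

*(b) Every signal is regular for Lebesgue almost every choice of threshold $\lambda$ and sampling period $T_{\mathsf S}$.*

*Proof.* **(a)** By Gaussian tail bounds, almost surely $|x|,|\dot x|,|\ddot x|\le N$ on $[-N-1,N+1]$ for all large $N$. We work on this event and write $\beta=N^{-q}$.

If (R1) fails, then $\operatorname{dist}(x,\Gamma)$ and $|\dot x|$ are both at most $2N\beta$ at a point of $\beta\mathbb Z\cap[0,N]$. Since $x(t)$ and $\dot x(t)$ are independent, this has probability $O(N^3\beta)$. So (R1) eventually holds with $q=5$. By Rolle's theorem, folds are then at least $N^{-6}$ apart.

Now let $q=8$. If (R2) fails, there are a grid point $t$ and an integer $1\le\ell\le N$ such that $x(t)$ and $x(t+\ell)$ are both within $2N\beta$ of $\Gamma\cap[-N,N]$. Their correlation has modulus below one and tends to zero with $\ell$, so their joint density is bounded uniformly in $\ell$. The probability is therefore $O(N^6\beta)$, which is summable.

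By Rice's formula, the left side of (7) is the mean number of folds per unit time. The process is ergodic because its spectral measure has no atoms; see [22] for both facts. Hence the folds with no other fold within $1/q$ almost surely have a density. It increases to the left side of (7) as $q\to\infty$.

**(b)** Restrict $\lambda$ and $T_{\mathsf S}$ to a compact subset of $(0,\infty)$, and cut $[0,N]$ into intervals of length $\beta$. On an interval containing a point where $|\dot x|\le\beta$, the signal varies by at most $N^{O(1)}\beta^2$. The thresholds for which $x$ comes within $\beta^2$ of $\Gamma$ on some such interval thus have measure at most $N^{O(1)}\beta$. Taking $\beta$ to be a large negative power of $N$, Borel–Cantelli gives (R1) for almost every $\lambda$.

The folds in $[0,N]$ are then $N^{-O(1)}$-separated, so they have $N^{O(1)}$ differences. The periods for which some difference lies within $\beta$ of a nonzero multiple of $T_{\mathsf S}$ have measure at most $N^{O(1)}\beta$. Borel–Cantelli gives (R2) for almost every $T_{\mathsf S}$. ∎

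**Sharpness.** The Landau rate is the exact threshold for the stability in Theorem 2, and the order of fold and filter matters. Part (b) below is the classical aliasing obstruction.

**Theorem 3.** *Let $x$ be as in Proposition 1(a), with spectral density bounded below by a positive constant on a symmetric finite union of intervals $S$.*

*(a) Suppose that $0<\epsilon<1/2$ and $(1-\epsilon)(1-2\epsilon)\rho(S)>1$. Fix any integrable $h$ and any $\alpha>0$. Let a decoder receive $y_x[0],\dots,y_x[N]$ rounded to multiples of $\sigma=e^{-\alpha N}$. The probability that its output satisfies (6) tends to zero.*

*(b) Suppose that $|S\cap(S-2\pi j)|>0$ for some integer $j\ne0$. Let $h$ be integrable or a Dirac impulse. Then $x$ cannot be recovered almost surely from $\mathscr M_\lambda((h*x)(k))$, $k\in\mathbb Z$, however small $\rho(S)$ is.*

*Proof.* **(a)** The samples are bounded by $\lambda\|h\|_1$, so the data take at most $e^{(1+o(1))\alpha N^2}$ values.

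Let $I=[\epsilon N,(1-\epsilon)N]$. The covariance operator of $x$ on $L^2(I)$ dominates a fixed positive multiple of the operator that limits to $S$ in frequency and to $I$ in time. That operator has $(\rho(S)+o(1))|I|$ eigenvalues above $1/2$ [1], [23]. Hence there are
$$d=\big((1-2\epsilon)\rho(S)+o(1)\big)N$$
orthonormal functions, orthogonal to the constants, along which the coordinates of $x$ have covariance at least a fixed positive multiple of the identity.

For each data value, (6) confines these coordinates to a cube of side $2\sqrt N\sigma^{1-\epsilon}$. The success probability is therefore at most
$$\exp\Big(\alpha N^2\big[1-(1-\epsilon)(1-2\epsilon)\rho(S)+o(1)\big]\Big)\to0 .$$

**(b)** In the spectral representation of $x$, the variable $(h*x)(k)$ corresponds to $\hat h(\omega)e^{\jmath k\omega}$. Every $G$ in the closed span of these functions vanishes where $\hat h$ does. It also satisfies
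$$G(\omega)\,\hat h(\omega+2\pi j)=G(\omega+2\pi j)\,\hat h(\omega)$$
almost everywhere on the overlap. The span is thus a proper subspace. So some nonzero Gaussian functional of $x$ is independent of all the samples, even before they are folded. ∎

## IV. Conclusions

For signals that fold often and non-degenerately, the modulo operation can do the work of a mixer. One filter after the fold lets a single uniform sampler identify unknown, aliased bands at any rate above the Landau rate, with almost linear sensitivity to sample errors.

These results concern what the samples determine. Unlike the method of [10], Algorithm 1 is not efficient, and we report no experiments. The constants are very large, and the value of $N$ from which Theorem 2 applies depends on the signal and the filter. The fold is ideal, noise enters after the filter, and the filter is known and not bandlimited. We have not shown that the factor two in Theorem 1(b) is necessary. The main open problems are an efficient decoder and a proof for one explicit filter, such as an RC stage.

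## V. Supplementary Material

**A Bandlimited Window.** For even $M\ge2$, let
$$\phi(t)=c_M\Big(\frac{\sin(\nu t/M)}{\nu t/M}\Big)^M,\qquad\int\phi=1,\qquad b=\frac{eM}{\nu}.$$
Its spectrum lies in $[-\nu,\nu]$. The $M$-th power is at least $1/2$ for $|t|\le1/\nu$, so $c_M\le\nu$. Hence $\phi(t)\le\nu e^{-M}(b/|t|)^M$.

For an interval $I$ with $b$-neighborhood $I_b$, put $\chi=1_{I_b}*\phi$. Then $0\le\chi\le1$ and $\sum_j\chi(t+j|I_b|)=1$. Integrating the tail of $\phi$ gives
$$1-\chi\le12e^{-M}\ \text{ on }I,\qquad\chi\le12e^{-M}(b/d)^{M-1}\ \text{ at distance }d\ge b\text{ from }I_b.\tag{S1}$$

**Proof of Lemma 5(c).** Take $\tilde v=\chi v$. Within distance $b$ of $I_b$, we have $|\tilde v|\le B$. At distance $d\ge b$, we have $|v|\le N^{O(1)}(d/b)^q$. Both claims now follow from (S1). ∎

**Proof of Lemma 5(a).** Interpolate $g$ by a polynomial at the $\mu=\lceil3\Omega w\rceil$ points. By Bernstein's inequality, the remainder is at most
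$$\frac{(1.05\,\Omega w)^\mu}{\mu!}\le(0.35\,e)^\mu\le e^{-\Omega w/10}.$$
By separation, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{l=1}^{\mu}\frac{(qw)^{\mu-1}}{(l-1)!\,(\mu-l)!}=\frac{(2qw)^{\mu-1}}{(\mu-1)!}\le e^{2qw}.$$
So the interpolant is at most $e^{-qw}\le e^{-\Omega w/10}$ in modulus. ∎

**Proof of Lemma 5(b).** Take $t_0=0$. The Poisson inequality for bounded functions of exponential type [21, Ch. III] gives
$$\log|g(z)|\le2\Omega|\Im z|+\frac{|\Im z|}{\pi}\int\frac{\log|g(t)|}{|t-z|^2}\,dt .$$
The integrand is non-positive. For $|z|=2r$ and $t$ in the $j$-th subinterval, $|t-z|\le4r_j$. Each subinterval thus contributes at most $-\gamma^2/16$ to the integral, and
$$\log|g(z)|\le\Big(2\Omega-\frac{J\gamma^2}{16\pi}\Big)|\Im z|\le-2|\Im z|.$$
Averaging over the circle and using subharmonicity gives $\log|g(0)|\le-8r/\pi\le-2r$. ∎

**Proof of Lemma 2.**

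**1) Folding is Lipschitz in the mean.** If $x_1$ is $(q,N)$-regular and $E\subset[0,N]$ is an interval, then
$$\int_E|\mathscr M_\lambda(x_1)-\mathscr M_\lambda(x_2)|\le N^{O(1)}\beta,\qquad\beta=\sup_E|x_1-x_2|.\tag{S2}$$
To see this, we may assume $\beta\le N^{-q}/2$. The integrand is at most $2\lambda$, and it is at most $\beta$ unless $\operatorname{dist}(x_1,\Gamma)\le\beta$. Cut $[0,N]$ into $N^{O(1)}$ pieces on which $x_1$ varies by less than $\lambda$ and $\dot x_1$ by less than $N^{-q}/4$. On a piece that meets the exceptional set, (R1) gives $|\dot x_1|\ge N^{-q}/4$ throughout. The exceptional set therefore has measure $O(N^q\beta)$ in that piece, which proves (S2).

**2) Counting degrees of freedom.** Let $I=[k_0-2\Lambda,k_0+n]$. Let $g$ be real, with $|g|\le1$ and spectrum in $S_\nu$. Use the window with $M\approx\Lambda$, and put
$$G(t)=\sum_j(\chi g)(t+j|I_b|).$$
Then $|G|\le1$, and $|G-g|\le2(1-\chi)\le24e^{-\Lambda}$ on $I$. The function $G$ is a real trigonometric polynomial of period $|I_b|$ with frequencies in $S_{2\nu}$. Such polynomials form a space of dimension
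$$d\le(\rho(S)+\eta)\Big(n+2\Lambda+\frac{2e(\Lambda+2)}{\nu}\Big)+O(1)\le(\rho(S)+2\eta)\,n .$$
The last inequality holds once $Q$ is large, because $\Lambda/n=1/(\eta Q)$.

The unit ball of this space has an $e^{-\Lambda}$-net of at most $(3e^\Lambda)^d\le e^{(\rho(S)+3\eta)n\Lambda}$ elements. So the functions $g$ split into that many classes, each of diameter at most $50e^{-\Lambda}$ on $I$.

**3) The classes.** Fix $x_0\in\mathcal F$. For each $x_1\in\mathcal F$, apply Lemma 5(c) to $x_1-x_0$ on $I$, with $M\approx\Lambda+i$ and $B=e^L\tau$. The required neighborhood lies in $I^+$, and $\|\tilde v\|_\infty\le2e^L\tau$. Classify $x_1$ by the class of $\tilde v/(2e^L\tau)$ in step 2. Two signals in one class then differ by at most $124\,\tau e^{L-\Lambda}$ on $I$.

Split the integral in Lemma 2 into three ranges.

- Where $k-s\in I$, (S2) bounds it by $N^{O(1)}\tau e^{L-\Lambda}$.
- Where $k-s\in I^+\setminus I$, we have $e^{-s/2}\le e^{-\Lambda}$, and (S2) gives the same bound.
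- Elsewhere $s\ge2(\Lambda+i)$, and the contribution is at most $4\lambda\tau e^{-\Lambda}$.

For large $N$, the sum is at most $\tau e^{2L-\Lambda}$. ∎
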